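# The value of varying the terminal order in branch-and-bound for Euclidean Steiner trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith's branch-and-bound (B&B) algorithm for the Euclidean Steiner problem in $\mathbb R^d$ adds terminals to a topology one at a time, and bounds each node by the minimal length for its topology. Fampa and Anstreicher improved it in practice by choosing the next terminal separately at every node. We determine how much this freedom can gain over a fixed order. Let $N$ be the number of terminals, let $\Delta$ be the ratio of their largest and smallest distances, and let $L=1+\log_2\Delta$. We prove that on every instance, in every dimension, if some branching rule gives a B&B tree with $\tau$ nodes, then the fixed farthest-first order gives at most $(2\tau)^{2^{O(\sqrt L)}\log N}$ nodes. Up to factors of this form, the logarithms of both sizes are determined by one geometric parameter of the instance. The term $2^{O(\sqrt L)}$ is best possible, even for the best fixed order. There are planar instances with $L=\Theta(\log^2N)$ on which strong branching, with exact child bounds and an optimal incumbent, branches at $O(N)$ nodes, while every fixed order branches at $2^{\Omega(N)}$ nodes.

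## 1. Introduction

In the Euclidean Steiner tree problem one is given a set $P$ of $N\ge3$ points in $\mathbb R^d$, called terminals, and asks for a shortest network that connects them. A solution is a Steiner minimal tree (SMT). The problem is NP-hard [5]. We write $\operatorname{smt}(Q)$ for the length of an SMT of $Q\subseteq P$, and put $v=\operatorname{smt}(P)$.

By a *topology* on $Q$ we always mean a full Steiner topology: a tree whose leaves are the terminals in $Q$ and whose other nodes, the Steiner nodes, have degree three. An *embedding* places the Steiner nodes in $\mathbb R^d$, and edges of length zero are allowed. Let $z(T)$ be the minimal length of an embedding of $T$. We use the following standard facts [2,6,12].

- $\operatorname{smt}(Q)$ is the minimum of $z(T)$ over the topologies $T$ on $Q$.
- Deleting the terminals outside $S\subseteq Q$ and suppressing nodes of degree two gives a topology $T|_S$. Each embedding of $T$ induces an embedding of $T|_S$ that is no longer.
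- In a minimal embedding each Steiner node is at the Fermat point of its three neighbours. If its three edges have positive length, they meet at $120^\circ$.
- By conic duality there are vectors $x_e$, with $\|x_e\|\le1$, such that the edge vectors $s_e$ of every embedding of $T$ satisfy
$$\sum_e x_e^{\mathsf T}s_e=z(T).\tag{1}$$
If $e$ has positive length in a minimal embedding, then $x_e$ is its direction there.

The standard exact method for $d\ge3$ is the B&B algorithm of Smith [12]; see [3] for a survey. Its root is the topology on three terminals. To branch at a node $T$, it takes a new terminal and *merges* it with each edge of $T$ in turn, by subdividing the edge and attaching the terminal there. A node is fathomed when $z(T)$ is at least the length of a known solution.

Smith adds the terminals in input order. Fampa and Anstreicher [2] showed that the order may vary from node to node. Their strong branching rule selects the terminal for which the most children can be eliminated, and breaks ties by the largest sum of bounds over the remaining children. It reduced their B&B trees considerably, and they observed that its choices did not resemble any single ordering. Later implementations returned to fixed orders that put widely spread terminals first, and added geometric pruning [4,13]; see also [8]. The evidence on the choice of order is computational. For integer programming there is a theoretical comparison of strong branching with optimal B&B trees [1], but we know of no corresponding result for Smith's scheme.

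In this paper we compare fixed and varying orders instance by instance. Let $\delta$ and $D$ be the smallest and largest distances between terminals, and let $L=1+\log_2(D/\delta)$. Let $\tau$ be the size of the smallest B&B tree under any branching rule, and let $\tau_{\rm far}$ be the size for the farthest-first order [7]. In Sections 2 and 3 we define a geometric parameter $K$ of the instance and prove
$$2^{-O(\sqrt L)}K\ \le\ \log(2\tau)\ \le\ \log(2\tau_{\rm far})\ \le\ O(KL\log N).$$
The constants do not depend on $d$. In particular, when $L=o(\log^2N)$, no branching rule can reduce the logarithm of the tree size by more than a factor $N^{o(1)}$. In Section 4 we show that this threshold is sharp. With $L=\Theta(\log^2N)$, every fixed order can require exponentially many nodes while the rule of [2], given exact child bounds and an optimal incumbent, branches only $O(N)$ times.

Three earlier ideas enter the proofs. Trading length against squared distance, one scale at a time, is in the spirit of the analyst's travelling salesman theorem [9,11]. Finding a leaf that is likely under a random input is a standard method for decision trees. Binary Steiner trees with rapidly decreasing edge lengths appear in [10].

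*Notation.* A set is $\sigma$-*separated* if its points are pairwise at distance at least $\sigma$. A set $Q\subseteq P$ is $\rho$-*dense* if every terminal is within distance $\rho$ of $Q$. A *tree* is a finite abstract tree drawn in $\mathbb R^d$ with straight edges, which may cross, and $\operatorname{len}$ denotes its length. Logarithms are to base two. All implied constants are absolute.

## 2. An upper bound for the farthest-first order

Call a topology $T$ *open* if $z(T)<v$. A *branching rule* specifies three terminals for the root and a next terminal for each open node. Its B&B tree is obtained by creating all children of every open node that is reached. Let $\tau$ be the minimum number of nodes in such a tree. An open node cannot be fathomed by any bound that is at most $z(T)$. Hence every run that uses only such bounds branches at least $(\tau-1)/(2N)$ times, whatever its search strategy and incumbents.

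The *farthest-first order* starts with any terminal and repeatedly appends a terminal farthest from those already listed. Let $\tau_{\rm far}$ be the number of nodes created with this order when we branch at every node that has $z(T)\le v$ and omits a terminal. Then $\tau\le\tau_{\rm far}$, and a best-bound search creates at most $\tau_{\rm far}$ nodes without any initial incumbent.

Define $K$ to be the smallest number $K\ge1$ such that
$$\operatorname{smt}(Q)\ge v-K\rho\qquad\text{for every }\rho>0\text{ and every }\rho\text{-dense }Q\subseteq P.\tag{2}$$
Thus $K$ measures the length that a subset can miss, in units of its own resolution. Clearly $K\le N$.

In the next two lemmas $Q\subseteq P$ has at least three points and is $\sigma$-separated and $\rho$-dense, where $0<\sigma\le\rho$. We put $\lambda=KL\rho/\sigma$, and write $t_p$ for the distance from $p\in Q$ to the nearest other point of $Q$.

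**Lemma 1.** *Let $A\subseteq Q$ and $\alpha>0$. Suppose that $\operatorname{smt}(Q\setminus B)\le v-\alpha\sum_{p\in B}t_p$ for every $B\subseteq A$ with $B\ne Q$. Then $|A|\le9\lambda/\alpha$.*

*Proof.* For some $t\ge\sigma$, at least $|A|/L$ points of $A$ satisfy $t\le t_p<2t$. Choose a nearest neighbour in $Q$ for each of them. The resulting graph on these points has average degree at most two, so it has an independent set $B$ with $|B|\ge|A|/(3L)$. The set $Q\setminus B$ is $(\rho+2t)$-dense. By (2), $\alpha t|B|\le K(\rho+2t)\le3Kt\rho/\sigma$. ∎

A *tree on $Q$* is a tree whose vertices include the points of $Q$. A vertex is *plain* if it belongs to $Q$, has degree two, and has both neighbours in $Q$. An edge is plain if both of its ends are plain. The *reduced tree* of a topology is obtained from a minimal embedding by contracting the edges of length zero. Its vertices outside $Q$ have degree at least three.

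**Lemma 2.** *Let $M$ be a minimum spanning tree of $Q$.*

(a) *Let $G$ be the reduced tree of a topology $T$ on $Q$ with $z(T)\le v$. The vertices of $G$ of degree other than two have total degree $O(\lambda)$. Hence all but $O(\lambda)$ edges of $G$ are plain.*

(b) *In any tree $G$ on $Q$ of length at most $v$, all but $O(\lambda)$ plain edges belong to $M$.*

(c) *For $G$ as in* (a)*, all but $O(\lambda)$ edges of $M$ are plain edges of $G$.*

*Proof.* (a) Let $G$ have $m$ leaves. The sum of $\deg-2$ over the vertices of degree at least three is $m-2$, so it suffices to show that $m=O(\lambda)$.

For a leaf $p$, let $G_p$ be the part of $G$ at distance less than $t_p/2$ from $p$, measured along $G$. These parts are disjoint, and $G_p$ contains no other point of $Q$. Therefore, for at least $m/2$ leaves, $G_p$ contains at most one vertex other than $p$, and that vertex has degree three. Let $A$ be the set of these leaves.

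Suppose that $p\in A$ need no longer be connected. If its edge has length at least $t_p/4$, we delete that much of the edge. Otherwise the edge ends at a Steiner point whose other two edges have length at least $t_p/4$ and meet at $120^\circ$. Cutting this corner saves $(2-\sqrt3)t_p/4>t_p/15$. Both changes take place inside $G_p$, so Lemma 1 applies with $\alpha=1/15$.

(b) Let $F_0$ be the set of plain edges outside $M$. Say that two of them conflict if they share an end, or if an edge of $G$ or $M$ joins an end of one to an end of the other. Both $G$ and $M$ are trees, and each vertex lies on at most two edges of $F_0$. So there are $O(|F_0|)$ conflicts, and there is a conflict-free $F\subseteq F_0$ with $|F|=\Omega(|F_0|)$.

Remove the edges of $F$ one at a time. When $e$ is removed, the path in $M$ between its ends contains an edge that reconnects the tree and is no longer than $e$. Add that edge. Each added edge contains at most one of the $2|F|$ ends of edges in $F$. Hence at least $|F|$ of these ends are leaves of the final tree. Each such leaf $p$ is attached to a point of $Q$ that is not an end of an edge in $F$, so deleting $p$ saves at least $t_p$. Lemma 1 gives $|F|=O(\lambda)$.

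(c) The tree $G$ has at least as many edges as $M$. Apply (a) and (b). ∎

**Theorem 3.** *For every instance, $\tau_{\rm far}\le N^{O(KL)}$.*

*Proof.* Let $Q$ consist of the first $k\ge3$ terminals, and let $r$ be the distance from the $k$th terminal to the earlier ones. Then $Q$ is $r$-separated and $r$-dense, so Lemma 2 applies with $\lambda=KL$.

Let $T$ be a topology on $Q$ with $z(T)\le v$. Its reduced tree $G$ arises from $M$ by deleting $O(\lambda)$ edges and adding $O(\lambda)$ vertices and edges. As an abstract tree, $G$ therefore has $N^{O(\lambda)}$ possibilities. To recover $T$ we must expand each vertex of $G$ into a tree with internal degrees three. A vertex of degree at most two has one expansion, and a vertex of degree $j\ge3$ has at most $(2N)^{j-2}$. By Lemma 2(a) this gives $N^{O(\lambda)}$ possibilities for $T$. There are fewer than $N$ levels, and each node has fewer than $2N$ children. ∎

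## 3. A lower bound for every branching rule

Put $\kappa=\log(2\tau)\ge1$. Our goal is to bound $K$ in terms of $\kappa$. We first work with a related quantity that is easier to compare across scales.

Call a tree $\Gamma$ $r$-*close* if every terminal is within distance $r$ of $\Gamma$. For such a tree let
$$E_r(\Gamma)=\operatorname{len}(\Gamma)+\frac1r\max_S\sum_{p\in S}\operatorname{dist}(p,\Gamma)^2,$$
where $S$ ranges over the $r$-separated subsets of $P$. Define
$$\mu(r)=\sup\{(v-E_r(\Gamma))/r:\ \Gamma\text{ is }r\text{-close}\}.$$
Taking $\Gamma$ to be an SMT shows that $\mu(r)\ge0$. Also $\mu(r)\le v/r$.

**Lemma 4.** *There is a constant $C$ such that $\mu(r)\le C(\mu(\Lambda r)+\Lambda\kappa)$ for all $r>0$ and $\Lambda\ge768$.*

*Proof.* Put $R=\Lambda r/64\ge12r$ and $\mu'=\mu(64R)$. Fix an $r$-close tree $\Gamma$ with $E_r(\Gamma)\le v$, and let $g=v-\operatorname{len}(\Gamma)$. It suffices to prove that $g=O(r\mu'+R\kappa)$. For each terminal $p$ choose a nearest point $\pi(p)\in\Gamma$, and let $y_p=p-\pi(p)$. Then $\|y_p\|\le r$, and
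$$\sum_{p\in S}\|y_p\|^2\le rg\qquad\text{for every }r\text{-separated }S\subseteq P.\tag{3}$$

*Step 1: A limit on shortening $\Gamma$.* Suppose that a tree $\Gamma'$ contains all of $\Gamma$ outside disjoint zones $Z_i\subseteq\Gamma$ of diameter at most $3R$. Suppose also that every point of $Z_i$ is within distance $\eta_i\le2R$ of $\Gamma'$. Then $\Gamma'$ is $64R$-close, and a $64R$-separated set has at most one terminal $p$ with $\pi(p)\in Z_i$. Using (3),
$$v-64R\mu'\le E_{64R}(\Gamma')\le\operatorname{len}(\Gamma')+\frac{2rg+2\sum_i\eta_i^2}{64R}.$$
Since $v=\operatorname{len}(\Gamma)+g$, it follows that
$$\operatorname{len}(\Gamma)-\operatorname{len}(\Gamma')\le64R\mu'+\frac1{32R}\sum_i\eta_i^2.\tag{4}$$

*Step 2: The core of $\Gamma$.* Fix a B&B tree with $\tau$ nodes, and let $c$ be one of the three terminals at its root. Root $\Gamma$ at $\pi(c)$. The *core* consists of the root and all points of $\Gamma$ that have a descendant at distance at least $R$ along $\Gamma$. The rest of $\Gamma$ consists of subtrees of depth at most $R$ hanging from the core.

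Let the core have $m$ leaves other than the root. Deleting everything below them saves at least $mR$, with $m$ zones and $\eta_i=R$. By (4), $m=O(\mu')$.

Cut the core at its root and branch points into paths, called *arcs*. Each arc contains its lower end but not its upper end, and the root counts as an arc of length zero. There are $O(1+\mu')$ arcs. The *foot* of a terminal $p\ne c$ is the first point of the core on the path from $\pi(p)$ to the root. We assign $p$ to the arc containing its foot, and let $h_p$ be the distance along that arc from its upper end to the foot.

*Step 3: Choosing a leaf of the B&B tree.* For $p\ne c$ choose $\xi_p$ independently and uniformly from $[h_p-R,h_p+R]$. Form a topology $T(\xi)$ on $P$ as follows. Take the core as an abstract tree, and expand its branch points into nodes of degree three in a fixed way. Attach $c$ at the top. Along each arc attach its terminals one by one, in increasing order of $\xi_p$. Finally discard the parts that lead to no terminal, and suppress nodes of degree two.

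Following the restrictions of $T(\xi)$ down the B&B tree leads to a leaf. Hence some leaf $U$, on a set $S\ni c$, satisfies
$$z(U)\ge v,\qquad \Pr\bigl[\,T(\xi)|_S=U\,\bigr]\ge1/\tau.\tag{5}$$

Root $U$ at $c$. On the event in (5), the terminals of $S$ on a given arc have depths in $U$ that strictly increase with $\xi$, except that the last two may have equal depth. In that case they are siblings in $U$, and we call them a *free pair*.

Call a pair $p,p'\in S\setminus\{c\}$ on the same arc *bad* if $p$ has smaller depth than $p'$ and $h_{p'}<h_p+R$. The event in (5) requires $\xi_p<\xi_{p'}$, which for a bad pair has probability at most $7/8$. Disjoint pairs are independent, so a maximal family of disjoint bad pairs covers a set $B$ with $|B|=O(\kappa)$. Let $S_0=S\setminus(B\cup\{c\})$. Two terminals of $S_0$ on the same arc either form a free pair, or have feet at least $R$ apart in the order of their depths.

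*Step 4: Geometry near the feet.* Let $S_1$ consist of the terminals of $S_0$ that are not in a free pair and whose feet are at least $R/2$ from both ends of their arcs. At most four terminals per arc are excluded, so $|S_0\setminus S_1|=O(1+\mu')$.

For $p\in S_1$ let $I_p$ be the open subarc of length $R$ centred at the foot of $p$. Let $Z_p$ be $I_p$ together with the subtrees hanging from it. The zones $Z_p$ are disjoint and have diameter at most $3R$. Write $R-e_p$ for the Euclidean distance between the ends of $I_p$.

Map each $I_p$ onto its chord at constant speed, translating the hanging subtrees with it. This saves $\sum e_p$. If $\gamma$ parametrizes $I_p$ by arc length and $\bar u$ is the mean of $\gamma'$, then no point moves by more than
$$\int\|\gamma'-\bar u\|\le\Bigl(R\int\|\gamma'-\bar u\|^2\Bigr)^{1/2}=\bigl(R^2-(R-e_p)^2\bigr)^{1/2}\le\sqrt{2Re_p}.$$
Therefore (4) gives
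$$\sum_{p\in S_1}e_p=O(R\mu').\tag{6}$$

Next let $S_2$ be a maximal $r$-separated subset of $S_1$. Starting again from $\Gamma$, treat the terminals $p\in S_1\setminus S_2$ in turn. Choose $p'\in S_2$ within distance $r$ of $p$, and add the segment from $\pi(p)$ to $\pi(p')$, of length at most $3r$. Until this moment $Z_p$ is joined to the rest of the tree only through the ends of $I_p$. So the new cycle contains an entire open half of $I_p$. Delete that half and the subtrees hanging from it. This saves at least $R/2-3r\ge R/4$, and every deleted point is within $2R$ of the foot of $p$, which remains. By (4), $|S_1\setminus S_2|=O(\mu')$. Thus
$$|S_0\setminus S_2|=O(1+\mu').\tag{7}$$

*Step 5: Embedding $U$.* Fix $\xi$, with distinct coordinates, in the event in (5). If a free pair is ordered oppositely by $\xi$ and $h$, exchange its two $\xi$-values. This changes neither $T(\xi)|_S$ nor the bounds $|\xi_p-h_p|\le R$. On each arc, $h$ is now nondecreasing along the $\xi$-order of $S_0$.

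Attach each $p\in S_0\cup\{c\}$ to $\pi(p)$ by a segment. For $p\in B$, let $\alpha\le\beta$ be the $h$-values of the terminals of $S_0$ immediately before and after $p$ in the $\xi$-order on its arc. Use the corresponding end of the arc if there is no such terminal. Attach $p$ to the point of the arc whose coordinate is the number in $[\alpha,\beta]$ nearest to $\xi_p$. Since $\alpha\le h_p+2R$ and $\beta\ge h_p-2R$, this coordinate is within $2R$ of $h_p$. The segment has length at most $3R+r$.

On every arc the terminals of $S$ now reach the core in $\xi$-order, possibly at coinciding points. Their paths to the core are disjoint, except possibly for a free pair. So the subtree spanning $S$ is obtained from $U$ by contracting and subdividing edges.

We now eliminate the segments of the terminals in $S_2$. For $p\in S_2$, translate its foot by $y_p$. Let the translation decrease linearly to zero towards the ends of $I_p$, and move the hanging subtrees with their points of attachment. This takes $\pi(p)$ to $p$. Let $f$ be the original foot and let $a,b$ be the ends of $I_p$. The parallelogram law gives
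$$\|2f-a-b\|^2\le R^2-\|a-b\|^2\le2Re_p.$$
For a unit vector $u$ we have $\|u+w\|\le1+u^{\mathsf T}w+\|w\|^2/2$. Integrating along $I_p$, with $w=\pm2y_p/R$, bounds the increase in its length by
$$\frac2R\,y_p^{\mathsf T}(2f-a-b)+\frac2R\|y_p\|^2\le\|y_p\|\sqrt{8e_p/R}+\frac2R\|y_p\|^2.$$
By (3), (6) and the Cauchy–Schwarz inequality, these increases sum to at most $O(\sqrt{rg\mu'})+g/6$. Each remaining attaching segment grows by at most $r$. Together with (5) and (7), this gives
$$v\le z(U)\le\operatorname{len}(\Gamma)+O(R\kappa)+O\bigl(r(1+\mu')\bigr)+O\bigl(\sqrt{rg\mu'}\bigr)+g/6.$$
Hence $g=O(R\kappa+r\mu')$. ∎

**Corollary 5.** *For every $r\ge\delta$, $\mu(r)\le2^{O(\sqrt L)}\kappa$.*

*Proof.* A topology on $j$ terminals has length at most $(j-1)D$, as is seen by placing all Steiner nodes at one terminal. So every leaf of a B&B tree has more than $v/D$ terminals. Every other node has at least three children, and therefore $v/D=O(\kappa)$. Thus $\mu(r)=O(\kappa)$ for $r\ge D$.

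Now take $k=\lceil\sqrt L\,\rceil$ and $\Lambda=768\cdot2^k$, so that $\Lambda^k\delta\ge D$. Applying Lemma 4 $k$ times, with $C\ge1$, gives $\mu(r)=O(kC^k\Lambda\kappa)$. ∎

To pass from $\mu$ to $K$, we show that an SMT of a dense subset has a small sum of squared distances to the other terminals.

**Lemma 6.** *Let $Q\subseteq P$ be $r$-separated and $2r$-dense, let $G$ be an SMT of $Q$, and let $S\subseteq P$ be $10r$-separated. Then $\sum_{p\in S}\operatorname{dist}(p,G)^2=O(KLr^2)$.*

*Proof.* Since $|S|\le|Q|$, we may assume that $|Q|\ge3$. For $t=r,r/2,r/4,\dots$ let
$$S_t=\{p\in S:t<\operatorname{dist}(p,Q)\le2t\}.$$
It suffices to bound the contribution of $S_t$ by $O(KLrt)$. Put $\lambda=2KLr/t$. Any $O(\lambda)$ points of $S_t$ contribute $O(\lambda t^2)=O(KLrt)$, so they may be ignored.

The set $Q'=Q\cup S_t$ is $t$-separated and $2r$-dense. Let $G'$ be an SMT of $Q'$. A minimum spanning tree of $Q'$ joins each $p\in S_t$ to a nearest other point $q_p$ of $Q'$. This point lies in $Q$, and $\|p-q_p\|\le2t$. Call $p$ *regular* if $pq_p$ is a plain edge of $G'$. Call it *good* if, in addition, its other neighbour is regular or lies in $Q$. By Lemma 2(a) and (c), all but $O(\lambda)$ points of $S_t$ are good.

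A good point $p$ lies on a path of $G'$ from $q_p$ to a point $b_p\in Q$ whose interior consists of one or two good points. Replace each such path by a single edge. This gives a tree $G''$ on $Q$ of length at most $v$. Let $e_p=\|q_p-p\|+\|p-b_p\|-\|q_p-b_p\|$. By (2),
$$\sum_{p\text{ good}}e_p\le2\bigl(\operatorname{len}(G')-\operatorname{len}(G'')\bigr)\le2\bigl(v-\operatorname{smt}(Q)\bigr)\le4Kr.$$

The vertices of $G''$ other than the degree-two points of $Q$ have total degree $O(\lambda)$. So all but $O(\lambda)$ edges of $G''$ are plain. Apply Lemma 2(b) to $G''$ and Lemma 2(c) to $G$, with the same minimum spanning tree of $Q$. It follows that $q_pb_p$ is an edge of $G$ for all but $O(\lambda)$ good points.

Let $\eta$ be the distance from such a point $p$ to the segment $q_pb_p$, and let $x=\|p-q_p\|\ge\eta$. If the projection of $p$ onto the line falls in the segment, then $e_p\ge x-\sqrt{x^2-\eta^2}\ge\eta^2/(2x)$. Otherwise $e_p\ge\eta$. In both cases $\eta^2\le4te_p$, so these points contribute at most $16Krt$. ∎

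**Theorem 7.** *For every instance, $K\le2^{O(\sqrt L)}\log(2\tau)$.*

*Proof.* Let $Q_0$ be $r$-dense. If $r<\delta$ then $Q_0=P$, so assume that $r\ge\delta$. A maximal $r$-separated subset $Q$ of $Q_0$ is $2r$-dense. For $s\ge10r$, an SMT of $Q$ is $s$-close, and Lemma 6 gives
$$v-\operatorname{smt}(Q_0)\le v-\operatorname{smt}(Q)\le s\mu(s)+O(KLr^2/s).$$
Choose $s$ to be a sufficiently large constant multiple of $Lr$. By Corollary 5 the right side is at most $(2^{O(\sqrt L)}\kappa+K/2)r$. The minimality of $K$ gives $K\le\max\{1,\,2^{O(\sqrt L)}\kappa+K/2\}$. ∎

Combining Theorems 3 and 7 gives the comparison between fixed and varying orders.

**Corollary 8.** *For every instance, in every dimension,*
$$\log\tau_{\rm far}\le2^{O(\sqrt L)}\,\log N\cdot\log(2\tau).$$

## 4. Instances on which strong branching beats every fixed order

In this section *strong branching* means the selection rule of [2], with the exact child lengths as bounds and with $v$ as the incumbent value. The root uses the first three terminals of the input. At each open node the rule selects a terminal with the fewest open children. Among these it maximizes the sum of the lengths of the open children. Any remaining tie is broken by input order.

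The construction has two symmetric optimal trees. Some terminals are needed to raise the bound in one branch, but only multiply the open nodes in the other.

Let $J$ be large, and put $n=2^J$, $\varepsilon=1/n$ and $\ell_i=\varepsilon^{3i}$. Write $e(\theta)$ for the unit vector in the plane with angle $\theta$. The three *corners* are $-e(45^\circ)$, $-e(-45^\circ)$ and $-\sqrt2\,e(0)$. Together with the origin they form a unit square. For $w\in\{-1,1\}^J$ let $\theta_i(w)=60^\circ(w_1+\dots+w_i)$, and define
$$q_w=\sum_{i=1}^J\ell_i\,e\bigl(\theta_{i-1}(w)+90^\circ w_i\bigr),\qquad u_w=e\bigl(\theta_J(w)+60^\circ w_1\bigr),$$
$$b_w=q_w+\ell_{J+1}u_w,\qquad p_w=q_w+\ell_{J+2}u_w.$$
We call $\{q_w,b_w,p_w\}$ a *site*. The instance $P$ consists of the corners and the sites, with the corners listed first and the points $p_w$ last. It is symmetric about the horizontal axis, and it has $N=3n+3$ and $L=\Theta(J^2)$. Below, $o(1)$ refers to $J\to\infty$.

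For $0\le i\le J$, a *cluster of level $i$* is the union of the sites with given values of $w_1,\dots,w_i$. The clusters of level $J+1$ are the sets $\{q_w,p_w\}$ and $\{b_w\}$, and those of level $J+2$ are single terminals. A cluster of level $i$ has diameter $O(\ell_{i+1})$. An *$i$-set* consists of the corners and one terminal from each cluster of level $i$. Every $i$-set $S$ satisfies
$$\operatorname{smt}(S)\ge v-O(n\ell_{i+1})=v-O(\varepsilon^2\ell_i).\tag{8}$$

The unit square has two SMTs, of length $1+\sqrt3$. Their edges into the origin have length $1/\sqrt3$ and directions $15^\circ\omega$, for $\omega=\pm1$. Let $T^\omega$ be the topology on $P$ obtained from the corresponding SMT by replacing the origin with the binary tree of clusters. The third topology on a $0$-set pairs the ends of the diagonals. Its length is at least $2\sqrt2-o(1)$, which exceeds $v$ by (8).

Fix $\omega$. Call a site *straight* if $w_1=\omega$, and *forked* otherwise. We assign the direction $\theta_i(w)+15^\circ\omega$ to each cluster of level $i\le J$. In a forked site we also assign $\theta_J(w)+75^\circ\omega$ to $\{q_w,p_w\}$, and $\theta_J(w)-45^\circ\omega$ to $\{b_w\}$. These are the *directed* clusters.

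Suppose that $a$ and $b$ lie in a directed cluster of level $i$, but in different clusters of level $i+1$. Then $\|a-b\|=\Theta(\ell_{i+1})$, and $\|a-b\|\ge(1-o(1))\ell_{i+1}$. The acute angle between the line $ab$ and the direction of the cluster is $75^\circ+o(1)$ if $i<J$ or the cluster is a forked site. In the remaining cases it is $45^\circ$.

**Lemma 9.** *Let $S$ be an $i$-set, where $0\le i\le J+1$, and let $a\in S$ lie in a directed cluster of level $i$. In every embedding of $T^\omega|_S$ of length at most $v$, the edge into $a$ has length at least $\ell_i/4$, and its direction is within $o(1)$ of the direction of the cluster.*

*Proof.* For $i=0$, such embeddings converge as $J\to\infty$ to the unique minimal embedding for the square. We proceed by induction, showing that each level adds $O(\varepsilon)$ to the angular error. This suffices because $J\varepsilon=o(1)$.

We may assume that $z(T^\omega|_S)\le v$. Consider first a minimal embedding. Let $b$ be the sibling of $a$, let $y$ be their common neighbour, and let $y'$ be the third neighbour of $y$. Restrict to an $(i-1)$-set containing $a$. By induction, $a-y'$ has length at least $\ell_{i-1}/4$ and has nearly the direction of the parent cluster.

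The triangle $y'ab$ therefore has angles $75^\circ+o(1)$ and $105^\circ+o(1)$ at $a$ and $b$, in some order, and its Fermat point $y$ is interior. The vectors $a-y$ and $b-y$ are rotated by $\pm60^\circ+O(\varepsilon)$ from $a-y'$, which gives the claimed directions. The triangle $yab$ has angles $120^\circ$, $15^\circ+o(1)$ and $45^\circ+o(1)$. So both edges have length at least $0.29\,\ell_i$.

Let $x_a,x_b$ be the directions of these two edges. Now take any embedding of length at most $v$, in which $y$ is displaced by a vector $u$. By (1) and (8), each of its edges satisfies
$$\|s_e\|-x_e^{\mathsf T}s_e=O(\varepsilon^2\ell_i).$$
Hence the components of $u$ perpendicular to $x_a$ and to $x_b$ have squared length $O(\varepsilon^2\ell_i(\ell_i+\|u\|))$. Since $x_a$ and $x_b$ meet at $120^\circ$, we get $\|u\|=O(\varepsilon\ell_i)$. ∎

**Lemma 10.** *Let $S$ contain an $i$-set. Let $a$ be the only terminal of $S$ in a directed cluster of level $i$, and let $b$ be another terminal of that cluster.*

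(a) *Merging $b$ with any edge of $T^\omega|_S$ other than the edge into $a$ gives a topology of length greater than $v$.*

(b) *Suppose that $a$ and $b$ lie in different clusters of level $i+1$. In any embedding of $T^\omega|_{S\cup\{b\}}$ of length at most $v$, replacing the three edges at the common neighbour of $a$ and $b$ by one edge into $a$ saves at least $\ell_{i+1}/8$.*

*Proof.* (a) Suppose that there is an embedding of length at most $v$. Restricting it to the $i$-set leaves the edge into $a$ unchanged, so this edge has length at least $\ell_i/4$. Replace it by the segment $ab$, of length $O(\ell_{i+1})$. The resulting tree contradicts (8).

(b) Let $y'$ be the third neighbour of the common neighbour. The three edges have total length at least half the perimeter of the triangle $y'ab$. So the saving is at least
$$\tfrac12\bigl(\|b-a\|+\|b-y'\|-\|a-y'\|\bigr)\ge\tfrac12\|b-a\|(1+\cos\varphi),$$
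where $\varphi$ is the angle between $b-a$ and $a-y'$. Lemma 9 gives $\varphi\le135^\circ+o(1)$, and $(1+\cos135^\circ)/2>1/8$. ∎

**Theorem 11.** *For all sufficiently large $J$, strong branching on $P$ reaches at most $2N$ open nodes, while every fixed order reaches at least $2^{n/128}$ open nodes.*

*Proof.* *The optimal trees.* Let $P^\omega$ be $P$ without the points $p_w$ of the straight sites. Suppose that $S\subseteq P^\omega$ contains the corners and all the points $q_w,b_w$, and that $z(T^\omega|_S)\le v$. At a straight site, Lemma 9 shows that the neighbours of the Steiner node adjacent to $q_w$ and $b_w$ form a triangle with angle $135^\circ+o(1)$ at $q_w$. In a minimal embedding this node therefore lies at $q_w$. So the embedding contains the segment $q_wb_w$, and with it $p_w$.

An optimal topology on $P$ agrees with $T^\omega$ on a $0$-set formed with some $q_w$, for one value of $\omega$. Applying Lemma 10(a) level by level, it agrees with $T^\omega$ on $P^\omega$. Thus $z(T^\omega|_{P^\omega})\le v$, and by symmetry this holds for both values of $\omega$. A minimal embedding $\Gamma^\omega$ of this topology contains every terminal, so its length is exactly $v$.

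*Strong branching.* By Lemma 10(b), a $0$-set formed with a point $q_w$ or $b_w$ has length at most $v-\ell_1/8$ in each of $T^{1}$ and $T^{-1}$. Replacing $q_w$ by $p_w$ changes the length by at most $\ell_{J+2}$. So at the root every terminal has exactly two open children, on the same two edges. The length of a child is a convex function of the position of the new terminal. Since $p_w$ lies between $q_w$ and $b_w$, and is listed after them, the rule does not select a point $p_w$.

Fix $\omega$. Suppose that an open node is $T^\omega|_S$, where for some $i\le J$ the set $S$ contains an $i$-set but no $(i+1)$-set. Suppose also that $S$ contains at most one terminal of each cluster of level $i+1$, and no point $p_w$. Call a terminal *fresh* if its cluster of level $i+1$ does not meet $S$. By Lemma 10, a fresh terminal has at most one open child, whose length is at least $z(T^\omega|_S)+\ell_{i+1}/8$.

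If the selected terminal has no open child, the branch ends. Otherwise every fresh terminal has exactly one. Every other unplaced terminal is within $O(\ell_{i+2})$ of $S$, and so has an open child whose length exceeds $z(T^\omega|_S)$ by only $O(\ell_{i+2})$. Such a terminal loses to a fresh one, either on the number of open children or on their total length.

The selected terminal is therefore fresh. It is not a point $p_w$. Indeed, if $p_w$ is fresh then so is $q_w$, and $b_w$ is either fresh or is the terminal whose edge is being subdivided. In both cases convexity shows that a fresh point $q_w$ or $b_w$ gives at least as large a length. The assumptions on $S$ thus persist until all the points $q_w,b_w$ have been placed.

From then on, an unplaced point $p_w$ of a forked site has at most one open child, and that child is strictly longer than the current node. A point $p_w$ of a straight site has a child of the same length as the current node. So the rule selects the points of the forked sites. After the last of them the length is $v$. The open nodes therefore consist of the root and two paths, and there are at most $2N$ of them.

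*Fixed orders.* Call a site *complete* in a prefix of the order if the prefix contains all three of its terminals. Let $S$ be the first prefix in which $n/4$ sites with the same value of $w_1$ are complete, and let $\omega$ be that value. Then $n/4$ straight sites are complete, and at least $n/4$ forked sites are incomplete.

Start from $\Gamma^\omega$, and put $\ell=\ell_{J+2}$. At each incomplete forked site, remove one terminal that is not in $S$. This saves at least $\ell/8$, by Lemma 9 if the terminal is $b_w$ and by Lemma 10(b) otherwise. The changes involve different edges, so the total saving is at least $n\ell/32$.

At a complete straight site the tree ends in the path $q_w,p_w,b_w$. Visiting these points in the order $p_w,q_w,b_w$ costs at most $2\ell$ more, and it changes the topology induced on $S$. Fix $n/128$ complete straight sites, and make this change at any subset of them. We obtain $2^{n/128}$ distinct topologies on $S$, each of length at most $v-n\ell/64$. They and all their restrictions are open, so all of them occur in the B&B tree. ∎

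For these instances $\tau=O(N^2)$ and $N=2^{\Theta(\sqrt L)}$. The logarithm of the tree size for every fixed order is therefore at least
$$\Omega(N/\log N)\cdot\log(2\tau)=2^{\Omega(\sqrt L)}\log N\cdot\log(2\tau).$$
So the factor $2^{O(\sqrt L)}$ in Corollary 8 cannot be replaced by $2^{o(\sqrt L)}$, even if the farthest-first order is replaced by the best fixed order for the instance.

## 5. Conclusion

The possible gain from varying the order of the terminals in Smith's algorithm is governed by the range of scales in the instance. When $L=o(\log^2N)$, the fixed farthest-first order is optimal among all branching rules up to a factor $N^{o(1)}$ in the logarithm of the tree size. When $L=\Theta(\log^2N)$, strong branching can replace an exponential tree by a polynomial one, already in the plane.

These statements are asymptotic, and they leave room for large gains at the instance sizes studied in [2]. The lower bounds concern node bounds that are at most $z(T)$, so they do not cover the additional geometric pruning of [4,13]. Theorem 11 uses exact child lengths and an optimal incumbent. We have not proved it for the cheaper child bounds of [2].
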